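# On the Use of Old Examples in Learning from Drifting Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a class of VC-dimension $d$ is learned from examples whose distribution moves by at most $\gamma$ in total variation distance per trial. For a fixed target without noise, we prove that every consistent algorithm reaches accuracy $\epsilon$ when $\gamma\le\epsilon^2/(100d)$. This is optimal up to the constant, and removes a logarithm that Barve and Long thought might be necessary. For agnostic learning, we prove that if the distributions satisfy a Bernstein condition with exponent $a\in[0,1)$ about a common function, then the largest tolerable drift is $\Theta(\epsilon^{6/(2+a)}/d)$, for every class with $d\ge2$. At $a=0$ the condition is empty and this is the known rate $\epsilon^3/d$. At $a=1$ our bound loses a factor of $\log\log(1/\epsilon)$, and we show that in general this factor cannot be removed.

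## 1 Introduction

In Bartlett's models of a drifting environment [Bar92], a learner predicts the labels of a stream of independent examples. The $t$th example is drawn from a distribution $P_t$, and neighboring distributions are within $\gamma$ in total variation distance. In the *agnostic* model, the learner's probability of a mistake must eventually be within $\epsilon$ of that of the best member of a class $F$. In the *solid* model, one member of $F$ supplies all the labels, and every consistent algorithm must eventually err with probability at most $\epsilon$. In both, the question is how large $\gamma$ can be.

Let $d=\mathrm{VCdim}(F)$. Barve and Long [BL97] proved that drift of order $\epsilon^3/(d\ln(1/\epsilon))$ can be tolerated in the first model, and drift of order $\epsilon^2/(d\ln(1/\epsilon))$ in the second. Long [Lon99] improved the first bound to $\epsilon^3/d$, which matches the necessary condition of [BL97]. He also obtained $\epsilon^2/d$ without noise, but for a particular strategy, built on the one-inclusion graph [HLW94]. For arbitrary consistent algorithms, Barve and Long suggested that the logarithm might be unavoidable, as it is in the sample complexity for a fixed distribution.

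In this paper we show that it can be avoided. Solid learning is possible whenever

$$\gamma\le\frac{\epsilon^2}{100d},$$

which matches Bartlett's necessary condition [Bar92] up to a constant factor. Thus any efficient method of finding consistent hypotheses already tolerates drift of the optimal order.

We also extend the agnostic bound of [BL97, Lon99] to a scale of bounds, of which it is the weakest. The scale is indexed by the constant $B$ and the exponent $a$ of a Bernstein condition about a common function. Every sequence of distributions satisfies this condition with $a=0$. We show that minimizing a weighted number of disagreements gives expected excess error

$$O\left(\min\left\{(d\gamma)^{1/3},\ B^{1/3}(d\gamma)^{(2+a)/6}\right\}+\sqrt{d\gamma\ln\ln\frac1{d\gamma}}\right),$$

with a constant depending only on $a$.

Finally, we show that both terms are needed when $B\ge2$. The first is a lower bound for every class with $d\ge2$, and it dominates when $a<1$. For the second we construct a class, for each $d$, on which no algorithm achieves $O(\sqrt{d\gamma})$, even with a fixed target and label noise at most $1/4$. This lower bound matches the second term once $d\ge\ln\ln\ln(1/(d\gamma))$.

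The closest result on noise conditions under drift is that of Ma, Cao, Diakonikolas and Diakonikolas [MCDD26]. For Massart noise, where $a=1$, they obtain excess error $\sqrt{Bd\gamma}$ up to logarithmic factors. They allow the target to move, and give a matching lower bound in that setting. Our results show that for a fixed target the right dependence on $B$ is $B^{1/3}$. More generally, the usual balance between the estimation error $(Bd/m)^{1/(2-a)}$ of a window of $m$ examples and its drift $m\gamma$ suggests the exponent $1/(3-a)$. Our exponent $(2+a)/6$ is strictly larger for $0<a<1$.

Hanneke and Kpotufe [HK20] studied distributions with a common optimal function and a Bernstein condition, but related them by transfer exponents instead of total variation. Weighted minimization under drift was analyzed by Mohri and Muñoz Medina [MM12] and by Brock and Nagler [BN26]. The latter exploit a stationary optimum when the $L_2$ distances under the different distributions are comparable, which we do not assume. Mazzetto and Upfal [MU23] treated the separate problem of an unknown drift rate.

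The main new idea in our sufficient conditions is to sort the probability mass of $P_t$ by its *age*. At most $n\gamma$ of the mass arrived during the last $n$ trials, and the rest has been available for sampling in all of those trials. Mass of age about $n$ has therefore produced $O(n^2\gamma)$ examples on average, and the logarithm in its VC bound is roughly $\ln(n^2\gamma/d)$. This is a constant at the critical age $\sqrt{d/\gamma}$, and older mass contributes a rapidly convergent series. An analysis confined to one recent window does not see this effect.

The other ingredients are borrowed. We use the two-sample method of [VC71, BEHW89], an enlarged second sample as in [Dev82], and offset processes as in [LRS15, ZH18]. The observation that VC logarithms shrink when the relevant region has small mass appears in [GK06, Han16]. Our first necessary condition uses Assouad's method (see [Tsy09]), and adds a preliminary phase to the label drift construction of [BL97]. The second uses a hybrid argument of the kind common in cryptography.

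## 2 Preliminaries

### 2.1 Definitions

Let $X$ be countable, and let $F$ be a class of functions from $X$ to $\{0,1\}$ with VC-dimension $d$, where $1\le d<\infty$. The suprema over $F$ that occur below can be restricted to a countable subclass that is dense under pointwise convergence, so they are measurable.

A sequence of distributions $P_1,P_2,\ldots$ on $X\times\{0,1\}$ is *$\gamma$-admissible* if $d_{TV}(P_t,P_{t+1})\le\gamma$ for all $t$, where $d_{TV}(P,Q)=\sup_U|P(U)-Q(U)|$. The examples $(x_t,y_t)\sim P_t$ are independent. A *prediction strategy* maps the first $t-1$ of them to a hypothesis $h_t:X\to\{0,1\}$. Write

$$\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\},\qquad \mathcal E_P(h)=\mathrm{er}_P(h)-\inf_{f\in F}\mathrm{er}_P(f).$$

The probability of a mistake on trial $t$ is $\mathbf E\,\mathrm{er}_{P_t}(h_t)$.

For $B\ge1$ and $a\in[0,1]$, call the sequence *$(B,a)$-Bernstein* if there is an $f^*\in F$ such that, for all $t$ and all $f\in F$,

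$$P_t\{(x,y):f(x)\ne f^*(x)\}\le B\,\mathcal E_{P_t}(f)^a.\tag{1}$$

We take $0^0=1$, so that every sequence is $(B,0)$-Bernstein. If $a>0$, applying (1) to functions whose excess error tends to zero shows that $f^*$ is optimal in $F$ for every $P_t$. It need not be the Bayes rule. If each label differs from $f^*(x)$ with conditional probability at most $(1-1/B)/2$, then (1) holds with $a=1$.

Define

$$R_F(\gamma,B,a)=\inf_{\text{strategies}}\ \limsup_{t\to\infty}\ \sup\ \mathbf E\,\mathcal E_{P_t}(h_t),$$

where the supremum is over $\gamma$-admissible $(B,a)$-Bernstein sequences. In the terminology of [BL97], $R_F(\gamma,B,0)$ is the infimum of those $\epsilon$ for which $F$ is *agnostically $(\epsilon,\gamma)$-learnable*.

A strategy is *consistent* if it returns a member of $F$ agreeing with all past examples whenever one exists. A sequence is *noise-free* if some $f^*\in F$ has $\mathrm{er}_{P_t}(f^*)=0$ for all $t$. The class is *solidly $(\epsilon,\gamma)$-learnable* if for each consistent strategy there is a $t_0$ such that $\mathbf E\,\mathrm{er}_{P_t}(h_t)\le\epsilon$ for all $t\ge t_0$ and all noise-free $\gamma$-admissible sequences.

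Throughout, $\gamma>0$ and $s=\sqrt{d\gamma}$. When $d\gamma\le1/4$, we also put

$$\Psi=\min\left\{(d\gamma)^{1/3},\ B^{1/3}(d\gamma)^{(2+a)/6}\right\},\qquad \Lambda=\max\left\{1,\ \ln\ln\frac1{d\gamma}\right\}.$$

The letter $C$ denotes an absolute constant, and $C_a,c_a$ denote positive constants depending only on $a$. Their values may change from line to line.

### 2.2 Tools

The *trace* of a set on a list of points is the set of positions in the list whose points it contains. We use Sauer's lemma in the following form.

**Lemma 1 ([Sau72, BEHW89])** *A family of VC-dimension at most $d$ has at most $(e(1+M/d))^d$ traces on any list of $M\ge0$ points.*

The next lemma is a standard consequence of chaining.

**Lemma 2** *Let $V\subseteq\{0,1\}^M$ contain $0$ and have VC-dimension at most $d$. Let $\phi_1,\ldots,\phi_M\in[-3,3]$, and let $\tau_1,\ldots,\tau_M$ be independent uniform signs. For all $r>0$,*

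$$\Big\|\max_{v\in V,\ \sum_i v_i\le r}\ \sum_i\tau_i\phi_iv_i\Big\|_{L_4}\le C\sqrt{dr\ln(e+M/r)}.$$

**Proof:** Let $\mathcal M(x)$ be the Euclidean $x$-packing number of the vectors $(\phi_iv_i)_i$ in the maximum. These include $0$ and have diameter at most $6\sqrt r$. Dudley's inequality [VW96, Corollary 2.2.5 and Lemma 2.2.7] bounds the left side by $C\int_0^{6\sqrt r}\sqrt{\ln(1+\mathcal M(x))}\,dx$.

Haussler [Hau95] proved that, for $0<k\le M$, a subset of $V$ with pairwise Hamming distances at least $k$ has at most $e(d+1)(2eM/k)^d$ members. Hence $1+\mathcal M(x)\le(C(1+M/x^2))^d$. Substitute $x=y\sqrt r$, use $1+M/x^2\le(1+M/r)(1+y^{-2})$, and integrate. □

We will also need the Bretagnolle–Huber inequality.

**Lemma 3 (see [Tsy09])** *For distributions $P,Q$ and any event $U$, we have $P(U)+Q(U^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

## 3 Sufficient Conditions

This section proves two theorems.

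**Theorem 4** *Let $B\ge1$, $a\in[0,1]$ and $d\gamma\le1/4$. There is a strategy, which returns a member of $F$ minimizing a weighted number of disagreements, such that for every $\gamma$-admissible $(B,a)$-Bernstein sequence and every $t>2/\gamma$,*

$$\mathbf E\,\mathcal E_{P_t}(h_t)\le C_a\left(\Psi+\sqrt{d\gamma\Lambda}\right).$$

*In particular, if $a<1$ and $0<\epsilon\le1$, the left side is at most $\epsilon$ whenever*

$$\gamma\le\frac{c_a}{d}\max\left\{\epsilon^3,\ (\epsilon^3/B)^{2/(2+a)}\right\}.$$

**Theorem 5** *Let $\gamma\le1$. For every consistent strategy, every noise-free $\gamma$-admissible sequence and every $t\ge2$,*

$$\mathbf E\,\mathrm{er}_{P_t}(h_t)\le9\sqrt{d\gamma}+\frac d{t-1}\log_2\left(e\left(1+\frac{2(t-1)}d\right)\right).$$

*In particular, $F$ is solidly $(\epsilon,\gamma)$-learnable if $\gamma\le\epsilon^2/(100d)$.*

The logarithm familiar from fixed distributions is still present in Theorem 5, but it affects only $t_0$.

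### 3.1 The Age of Probability Mass

Fix a $\gamma$-admissible sequence and a trial $t$. We regard each example as a uniformly random point under the graph of its probability mass function. Let $\Omega=X\times\{0,1\}\times[0,1]$, and let $\mu$ be the product of counting measure and Lebesgue measure. For $0\le i<t$, put

$$S_i=\{(x,y,\xi):\xi<P_{t-i}(x,y)\},\qquad T_i=S_0\cap\cdots\cap S_i.$$

Then $\mu(S_i)=1$. Draw $\omega_1,\ldots,\omega_{t-1}$ independently, with $\omega_i$ distributed as $\mu$ restricted to $S_i$, and let $(x_{t-i},y_{t-i})$ be the first two coordinates of $\omega_i$. This gives the examples their correct law. The set $T_n$ represents the mass of age at least $n$.

**Lemma 6** *If $0\le i\le n<t$, then $\mu(T_i\setminus T_n)\le(n-i)\gamma$ and $\mu(S_i\setminus T_n)\le n\gamma$.*

**Proof:** Both $S_j\setminus S_{j+1}$ and $S_{j+1}\setminus S_j$ have measure $d_{TV}(P_{t-j},P_{t-j-1})\le\gamma$. A point of $T_i\setminus T_n$ lies in $S_j\setminus S_{j+1}$ for some $i\le j<n$. A point of $S_i\setminus T_n$ lies either in one of these sets or in $S_{j+1}\setminus S_j$ for some $0\le j<i$. □

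### 3.2 Uniform Bounds on a Region of Small Mass

Fix $f^*\in F$. For $f\in F$ let $g_f=\{(x,y,\xi):f(x)\ne f^*(x)\}$, and let $G=\{g_f:f\in F\}$. This family contains the empty set and has VC-dimension $d$.

In the next two lemmas, $n<t$ is fixed, $\nu(\cdot)=\sum_{i=1}^n\mu(\,\cdot\cap S_i)$ is the sum of the laws of $\omega_1,\ldots,\omega_n$, and $A\subseteq\Omega$ is a fixed measurable set with $\nu(A)\le N$. The first lemma is for solid learning.

**Lemma 7** *We have*

$$\mathbf E\sup\{\nu(g\cap A):g\in G,\ \omega_1,\ldots,\omega_n\notin g\}\le d\log_2(e(1+2N/d)).$$

**Proof:** Draw an independent copy $\omega_1',\ldots,\omega_n'$ of the sample. Let $Y$ be the largest number of primed points in $g\cap A$, over those $g\in G$ containing no unprimed point. Averaging over the primed points first shows that the left side is at most $\mathbf EY$.

Condition on the unordered pairs $\{\omega_i,\omega_i'\}$, so that the order within each pair is independent and uniform. Let $M$ of the $2n$ points lie in $A$. A trace with $k$ of these points is entirely primed with probability at most $2^{-k}$. So the conditional expectation of $2^Y$ is at most the number of traces, which is at most $(e(1+M/d))^d$. Since $\mathbf EM\le2N$, two applications of Jensen's inequality finish the proof. □

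The second lemma is for agnostic learning. Let $\sigma(x,y,\xi)$ be $1$ if $y\ne f^*(x)$ and $-1$ otherwise, and put

$$W(g)=\sum_{i=1}^n\big(\sigma(\omega_i)1_g(\omega_i)-\mathbf E[\sigma(\omega_i)1_g(\omega_i)]\big).$$

For small $\lambda$, the lemma is a bound of the kind studied in [ZH18]. We also need its behavior for large $\lambda$.

**Lemma 8** *For every $\lambda>0$,*

$$\mathbf E\sup_{g\in G}\big(W(g\cap A)-\lambda\nu(g\cap A)\big)\le Cd\,\frac{\ln(e+\lambda^2N/d)}{\ln(1+\lambda)}.$$

**Proof:** Replace each $g$ by $g\cap A$, which does not increase the VC-dimension.

Suppose first that $\lambda\le3$. Let $\phi=\sigma+\lambda/2$, and draw an independent primed sample. Then $W(g)-\lambda\nu(g)$ is the expectation, over the primed sample, of

$$\sum_i\big(\phi(\omega_i)1_g(\omega_i)-\phi(\omega'_i)1_g(\omega'_i)\big)-\frac\lambda2\sum_i\big(1_g(\omega_i)+1_g(\omega'_i)\big).$$

Exchanging $\omega_i$ and $\omega_i'$ negates the $i$th term of the first sum and preserves the second sum. Therefore, with independent uniform signs $\tau_i$, the quantity to be bounded is at most

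$$2\,\mathbf E\sup_g\sum_i\big(\tau_i\phi(\omega_i)-\lambda/2\big)1_g(\omega_i).\tag{2}$$

Condition on the sample, and let $M$ of its points lie in $A$. Put $H=d\ln(e+\lambda^2M/d)\ge d$ and $r_j=2^jH/\lambda^2$. Let $Y_j\ge0$ be the maximum of $\sum_i\tau_i\phi(\omega_i)1_g(\omega_i)$ over the sets $g$ whose trace has size at most $r_j$. Since $M/r_j\le\lambda^2M/d$, Lemma 2 gives $\|Y_j\|_{L_4}\le C2^{j/2}H/\lambda$. The supremum in (2) is at most

$$Y_0+\sum_{j\ge1}(Y_j-\lambda r_j/4)_+.$$

Because $(y-b)_+\le y^4/b^3$ for $b>0$, the $j$th summand has conditional expectation at most $C2^{-j}H/\lambda$. So (2) is at most $C\,\mathbf EH/\lambda$. The claim follows from Jensen's inequality, $\mathbf EM\le N$, and $\ln(1+\lambda)\le\lambda$.

Now suppose that $\lambda>3$, and let $q=\lfloor\lambda\rfloor-1\ge2$. We have

$$W(g)-\lambda\nu(g)\le\sum_i1_g(\omega_i)-q\nu(g).$$

Draw $q$ independent copies of each $\omega_i$. Let $Z(g)$ be the number of original points in $g$ minus the number of copies in $g$. By Jensen's inequality, it suffices to bound $\mathbf E\sup_gZ(g)$.

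Condition on the $n$ unordered groups of $q+1$ points. The original point of each group is then an independent uniform choice. A group with $k$ points in $g$ contributes $2-k$ to $Z(g)$ with probability $k/(q+1)$, and $-k$ otherwise. Its factor in the conditional expectation of $q^{Z(g)}$ is thus

$$q^{-k}\Big(1+\frac{k(q^2-1)}{q+1}\Big)=q^{-k}\big(1+k(q-1)\big)\le1.$$

Summing over traces and applying Jensen's inequality as in Lemma 7,

$$\mathbf E\sup_gZ(g)\le\frac{d\ln(e(1+(q+1)N/d))}{\ln q}.$$

Finally, $q+1\le\lambda^2$ and $1+\lambda\le q+3\le q^3$. □

### 3.3 Proofs of the Sufficient Conditions

We start with solid learning, where the argument is simpler.

**Proof (of Theorem 5):** Let $f^*$ be the target and let $g=g_{h_t}$. Then $g$ contains none of $\omega_1,\ldots,\omega_{t-1}$, and $\mathrm{er}_{P_t}(h_t)=\mu(g\cap S_0)$.

Let $m=\lceil4\sqrt{d/\gamma}\rceil$, and write $m=r\sqrt{d/\gamma}$, so that $4\le r\le5$. Put $n_k=\min\{2^km,t-1\}$, and let $K\ge0$ be the first index with $n_K=t-1$. Partition $S_0$ into the sets

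$$S_0\setminus T_{n_0},\qquad A_k=T_{n_k}\setminus T_{n_{k+1}}\quad(0\le k<K),\qquad T_{t-1}.$$

By Lemma 6, the first has measure at most $m\gamma=rs$.

For $k<K$, we have $n_k=2^km$ and $\mu(A_k)\le n_k\gamma$. Apply Lemma 7 with $n=n_k$ and $A=A_k$. On this set $\nu=n_k\mu$, so we may take $N=n_k^2\gamma=4^kr^2d$. This yields

$$\mathbf E\,\mu(g\cap A_k)\le\frac d{n_k}\log_2\big(e(1+2\cdot4^kr^2)\big)\le\frac sr\,2^{-k}\big(\log_2(51e)+2k\big).$$

The sum over $k$ is at most $(2\log_2(51e)+4)s/r\le19s/r$, and $r+19/r\le9$ on $[4,5]$. This accounts for the first term of the bound. Lemma 7 with $n=N=t-1$ and $A=T_{t-1}$ bounds $\mathbf E\,\mu(g\cap T_{t-1})$ by the second term.

If $\gamma\le\epsilon^2/(100d)$, the first term is at most $0.9\epsilon$, and the second tends to zero as $t$ grows. □

In the agnostic case, one short window measures current performance. Several longer windows act as a penalty on disagreement with $f^*$, and this penalty increases with the age of the mass on which the disagreement occurs.

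**Proof (of Theorem 4):** *The strategy.* Put

$$p=\min\big\{1,\ \max\{Bs^a,\ s\Lambda^{3/2}\}\big\},\qquad u=(s/p)^{1/3},\qquad\eta=(ps^2)^{1/3}.$$

Then $u\le1$, $\eta=pu^2$, $s=\eta u$ and $\gamma\le s\le\eta\le p$. Also $\eta\le\max\{\Psi,s\sqrt\Lambda\}$, so it suffices to achieve expected excess error $C_a\eta$.

Let $b_k=2^{2^k}$ for $k\ge0$. Define window lengths and weights by

$$n_0=\lceil\eta/\gamma\rceil,\quad w_0=1,\qquad\qquad n_k=b_k^3\lceil p/\gamma\rceil,\quad w_k=b_k/u\quad(k\ge1).$$

Each ceiling is at most twice its argument. Let $K\ge0$ be least with $n_{K+1}\gamma\ge1$. Then $n_0\le\cdots\le n_K\le2/\gamma<t$. The strategy returns an $h=h_t\in F$ minimizing

$$\sum_{j=0}^K\frac{w_j}{n_j}\,\big|\{1\le i\le n_j:h(x_{t-i})\ne y_{t-i}\}\big|.$$

Suppose that $K\ge1$. Then $b_K^3s\le b_K^3p<1$, which gives $K\le2\Lambda$ and $p<1$. The latter implies $a>0$, $p\ge Bs^a$ and $u^2\le1/\Lambda$. So, whatever the value of $K$,

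$$Ku^2\le2.\tag{3}$$

If $a>0$, let $f^*$ be as in (1). If $a=0$, then $K=0$, we will not use (1), and we let $f^*\in F$ be arbitrary. Put $\Delta_i=\mathrm{er}_{P_{t-i}}(h)-\mathrm{er}_{P_{t-i}}(f^*)$. In either case it is enough to prove that $\mathbf E\Delta_0\le C_a\eta$.

*The penalty.* Let $g=g_h$, and let $\nu_j$ and $W_j$ be the quantities of Section 3.2 with $n=n_j$. Define the window averages

$$E_j=\frac1{n_j}\sum_{i=1}^{n_j}\Delta_i,\qquad D_j=\frac{\nu_j(g)}{n_j}.$$

The loss of $h$ minus the loss of $f^*$ is $-\sigma1_g$. Since the objective at $h$ is no larger than at $f^*$,

$$\sum_{j=0}^Kw_jE_j\le\sum_{j=0}^K\frac{w_j}{n_j}W_j(g).\tag{4}$$

Admissibility gives $E_0\ge\Delta_0-2n_0\gamma\ge\Delta_0-4\eta$. For $1\le k\le K$, condition (1) and concavity give $D_k\le BE_k^a\le p(E_k/s)^a$. For all $x\ge0$ and $r>0$ we have $x^a\le r^a+r^{a-1}x$. Taking $r=b_k^{-1-a}$,

$$D_k/p\le b_k^{-a-a^2}+b_k^{1-a^2}E_k/s.$$

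After multiplication by $\eta b_k^{a^2}$, this reads $w_kE_k\ge u^2b_k^{a^2}D_k-\eta b_k^{-a}$. Substituting into (4),

$$\Delta_0\le C_a\eta+\sum_{j=0}^K\frac{w_j}{n_j}W_j(g)-u^2\sum_{k=1}^Kb_k^{a^2}D_k.\tag{5}$$

*Dividing the penalty by age.* Let $U_k=T_{n_k}$ for $k\le K$, and let $U_{K+1}=\emptyset$. For each $j\le K$, partition $\Omega$ into

$$A_{jj}=\Omega\setminus U_{j+1},\qquad A_{jk}=U_k\setminus U_{k+1}\quad(j<k\le K).$$

For $j\le k\le K$, we claim that

$$\nu_j(A_{jk})\le N_{jk}:=n_jn_{k+1}\gamma,\qquad\nu_j(g\cap A_{jk})\le n_jD_k.\tag{6}$$

The first inequality follows from Lemma 6 when $k<K$, and from $n_{K+1}\gamma\ge1$ when $k=K$. The second is immediate when $k=j$. When $k>j$, it holds because $U_k\subseteq S_i$ for every $i\le n_k$, so that $\mu(g\cap U_k)\le D_k$.

Put $v_j=u^2/w_j\le u^2$ and $\lambda_{00}=v_0$. If $K\ge1$, let $\rho_k=b_k^{a^2/4}$, and choose $c\in(0,1]$, depending only on $a$, such that $c(k+1)\le\rho_k^2$ for all $k\ge1$. For $k\ge1$, put $\lambda_{jk}=cv_j\rho_k^2$. By (6), for $1\le k\le K$,

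$$\sum_{j=0}^k\frac{w_j}{n_j}\lambda_{jk}\,\nu_j(g\cap A_{jk})\le(k+1)cu^2\rho_k^2D_k\le u^2b_k^{a^2}D_k.$$

For $k=0$, the corresponding quantity is at most $u^2n_1\gamma\le128\eta$. Since $W_j$ is additive over disjoint sets, (5) gives

$$\Delta_0\le C_a\eta+\sum_{0\le j\le k\le K}\frac{w_j}{n_j}\big(W_j(g\cap A_{jk})-\lambda_{jk}\nu_j(g\cap A_{jk})\big).$$

The sets $A_{jk}$ are not random, so Lemma 8 applies to each summand:

$$\mathbf E\Delta_0\le C_a\eta+C\sum_{0\le j\le k\le K}\frac{dw_j}{n_j}\cdot\frac{\ln(e+\lambda_{jk}^2N_{jk}/d)}{\ln(1+\lambda_{jk})}.\tag{7}$$

*Summing.* From the definitions, for $j\ge1$,

$$\frac{dw_0}{n_0}\le\frac{s^2}\eta=\eta v_0,\qquad\frac{dw_j}{n_j}\le\frac{s^2}{upb_j^2}=\frac{\eta v_j}{b_j},$$

$$\frac{v_0^2N_{0k}}d\le\frac{4u^4\eta p}{s^2}\,b_{k+1}^3=4b_{k+1}^3,\qquad\frac{v_j^2N_{jk}}d\le\frac{4u^6p^2}{s^2}\,b_jb_{k+1}^3=4b_jb_{k+1}^3.$$

Thus $dw_j/n_j\le2\eta v_j/b_j$ for all $j\ge0$. Since $\lambda_{jk}^2\le v_j^2b_k$ and $b_{k+1}=b_k^2$, the logarithm in the numerator of (7) is at most $\ln(e+4b_k^8)\le C2^k$.

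The $(0,0)$ term of (7) is therefore at most $C\eta v_0/\ln(1+v_0)\le C\eta$. For $k\ge1$ we use

$$\frac1{\ln(1+cv_j\rho_k^2)}\le\frac2{cv_j\rho_k}+\frac1{\ln\rho_k}.$$

To check this, note that the logarithm on the left is at least $\ln\rho_k$ if $cv_j\rho_k\ge1$, and at least $\ln(1+cv_j\rho_k)\ge cv_j\rho_k/2$ otherwise. As $\ln\rho_k=2^ka^2(\ln2)/4$, the $(j,k)$ term is at most

$$C_a\,\frac\eta{b_j}\left(\frac{2^k}{\rho_k}+u^2\right).$$

We have $\sum_j1/b_j<1$ and $\sum_k2^k/\rho_k\le C_a$. Together with (3), this proves $\mathbf E\Delta_0\le C_a\eta$.

For the last assertion of the theorem, observe that when $a<1$ we have $\sqrt{d\gamma\Lambda}\le C_a(d\gamma)^{(2+a)/6}\le C_a\Psi$, and solve $C_a\Psi\le\epsilon$ for $\gamma$. □

## 4 Necessary Conditions

We now treat the two terms of Theorem 4 in turn. Each time we fix a strategy, whose hypotheses need not belong to $F$, and a sufficiently large trial $t$. We then choose a sequence of distributions at random, holding it constant after trial $t$. A lower bound on the average excess error implies the same bound for some particular sequence.

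### 4.1 A Bound for Every Class

The drift has two phases. In the first, mass moves onto shattered points whose labels are as noisy as (1) permits. In the second, as in [BL97], the labels become more biased, which raises the cost of not knowing the direction of the bias.

**Theorem 9** *If $d\ge2$, $B\ge2$, $a\in[0,1]$ and $d\gamma\le1/4$, then $R_F(\gamma,B,a)\ge e^{-12}\Psi/8$.*

**Proof:** Here let $p=\min\{1,Bs^a\}\ge2s$ and $u=(s/p)^{1/3}$. Then $u^2\le2/3$ and $\Psi=pu^2\ge\gamma$. Let $z_0,\ldots,z_{d-1}$ be shattered. Choose $\theta\in\{0,1\}^{d-1}$ uniformly, and let $f^*\in F$ satisfy $f^*(z_0)=0$ and $f^*(z_j)=\theta_j$ for $j\ge1$.

Our distributions have two parameters, $M$ and $\beta$. The example $(z_0,0)$ has probability $1-M$. Each other $z_j$ has probability $M/(d-1)$, and receives the label $\theta_j$ with probability $(1+\beta)/2$. Initially $M=0$ and $\beta=u^3$. First $M$ rises to $p/2$ in $\lceil p/\gamma\rceil$ equal steps. Then $\beta$ rises to $u^2$ in $\lceil\Psi/\gamma\rceil$ equal steps, the last at trial $t$. Each step moves at most $\gamma/2$ of the mass.

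We check (1), noting that $f^*$ is always a Bayes rule. If $f(z_0)=1$, then the excess error of $f$ is at least $1/2$, and the right side of (1) is at least $1$. Otherwise, let $q\le p/2$ be the probability that $f$ and $f^*$ disagree. The excess error is at least $u^3q=sq/p$, and $B(sq/p)^a\ge p(q/p)^a\ge q$.

Consider two values of $\theta$ that differ in one coordinate. For $\beta\le2/3$, one trial contributes

$$\frac M{d-1}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{3p\beta^2}d$$

to the divergence between the two laws of the sample. Trials with $M=0$ contribute nothing. The total is at most

$$\frac{3p}d\left(\frac{2p}\gamma u^6+\frac{2pu^2}\gamma u^4\right)=12.$$

By Lemma 3, $\Pr(h_t(z_j)\ne\theta_j)\ge e^{-12}/4$ for each $j\ge1$. Each such disagreement adds $\Psi/(2(d-1))$ to the excess error. Summing over $j$ gives the result. □

Thus, for $a<1$, $B\ge2$ and $d\gamma\le1/4$, every class with $d\ge2$ has $R_F(\gamma,B,a)=\Theta(\Psi)$, with constants depending only on $a$.

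### 4.2 The Iterated Logarithm

The second term of Theorem 4 arose from about $\Lambda$ groups of ages, each contributing equally. We construct a class in which each group hides a separate part of the target.

The domain consists of a point $*$ and all triples $(\ell,v,z)$, where $\ell$ is a prime, $v\in\mathbb F_\ell^d$, and $z$ is a nonempty finite string over $\mathbb F_\ell$. For a prime $\ell$ and a linear map $\theta:\mathbb F_\ell^d\to\mathbb F_\ell^{\mathbf N}$, let $f_\theta$ be $1$ exactly on the triples $(\ell,v,z)$ for which $z$ is a prefix of $\theta(v)$. Let $F_d$ be the class of all these functions.

**Lemma 10** $\mathrm{VCdim}(F_d)=d$.

**Proof:** The points $(\ell,v,0)$, with $v$ ranging over a basis, are shattered. Conversely, suppose that $d+1$ points are shattered. Some function is $1$ on all of them, so they have the form $(\ell,v_i,z_i)$ with a common $\ell$. Take a nontrivial linear relation among the $v_i$. Among the indices with nonzero coefficient, let $i_0$ have the shortest string. If $f_\theta$ is $1$ on the other $d$ points, the relation determines the first $|z_{i_0}|$ symbols of $\theta(v_{i_0})$. It therefore determines the value of $f_\theta$ on the remaining point, a contradiction. □

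Let $J=\lfloor\Lambda\rfloor$, and choose a prime $\ell\in[40J,80J]$. For $0\le j\le J$ put $k_j=2^j-1$ and $L_j=\ell^{k_j}$, so that $L_j=\ell L_{j-1}^2$. Also put

$$\kappa=\frac{J^{-1/(d+1)}}{50},\qquad w=s\sqrt{\kappa/J},\qquad m=\lceil Jw/\gamma\rceil.$$

If $s$ is below a suitable absolute constant, as we now assume, then

$$4JwL_J\le1\qquad\text{and}\qquad mw\le2\kappa d.\tag{8}$$

For the first inequality, note that $w\le s$ and $2^J\le(2\ln(1/s))^{\ln2}$, whence $\ln(4JL_J)=o(\ln(1/s))$. For the second, $Jw\ge s/8\ge s^2\ge\gamma$, whence $m\le2Jw/\gamma$.

For $1\le j\le J$, let $\theta_j$ consist of the output coordinates $k_{j-1}+1,\ldots,k_j$ of $\theta$. Choose the linear maps $\theta_1,\ldots,\theta_J$ independently and uniformly, and set the later coordinates to zero. *Level $j$* is the set of points $(\ell,v,z)$ with $|z|=k_j$. We use three distributions on it:

- $U_j$ is uniform on the whole level;
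- $V_j$ is uniform on the points where $z$ agrees with $\theta(v)$ in its first $k_{j-1}$ symbols;
- $\Gamma_j$ is uniform on the points where $f_\theta=1$.

Under each of them, $v$ is uniform. On their respective supports, $V_j=L_{j-1}U_j$ and $\Gamma_j=L_jU_j$.

Given parameters $\alpha_j,\beta_j\ge0$, assign to level $j$ the measures

$$3\beta_jU_j\ \text{ with label }0,\qquad(\beta_jU_j-\alpha_jV_j)+\alpha_j\Gamma_j\ \text{ with label }1.\tag{9}$$

The remaining mass, $1-4\sum_j\beta_j$, goes to $(*,0)$. All parameters start at zero. During the $4L_{j-1}m$ trials ending with trial $t-m$, the pair $(\alpha_j,\beta_j)$ rises in equal steps to $(9wL_{j-1}/L_j,\ wL_{j-1})$. During the next $m$ trials, $\alpha_j$ rises in equal steps to $w$.

**Lemma 11** *This is a $\gamma$-admissible sequence of probability distributions. In it, each label differs from $f_\theta(x)$ with conditional probability at most $1/4$. In particular, the sequence is $(2,1)$-Bernstein.*

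**Proof:** At all times $9\beta_j/L_j\le\alpha_j\le\beta_j/L_{j-1}$. The upper bound makes the measure in parentheses in (9) nonnegative, and (8) makes the mass of $*$ nonnegative.

At a point of level $j$, label $0$ has mass $3\beta_jU_j$. Label $1$ has mass at most $\beta_jU_j$ if $f_\theta=0$ there, and at least $\alpha_jL_jU_j\ge9\beta_jU_j$ if $f_\theta=1$. This bounds the noise.

Each step moves at most $w/m$ of the mass for each level, and $Jw/m\le\gamma$. □

View (9) as a mixture, and call an example *informative at level $j$* if it is drawn from the component $\alpha_j\Gamma_j$. The number $I_j$ of such examples before trial $t$ is a sum of independent indicators. By (8),

$$\mathbf EI_j\le4L_{j-1}m\cdot\frac{9wL_{j-1}}{L_j}+mw=mw\Big(\frac{36}\ell+1\Big)\le4\kappa d.$$

Markov's inequality and a union bound over sets of $d+1$ trials give, respectively,

$$\Pr(I_j\ge d)\le4\kappa\le0.08,\qquad\Pr(I_j>d)\le\frac{(4\kappa d)^{d+1}}{(d+1)!}\le(4e\kappa)^{d+1}\le\frac1{20J}.\tag{10}$$

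The vectors $v$ of these examples are independent and uniform. A list of at most $d$ such vectors is linearly dependent with probability at most $\sum_{i=0}^{d-1}\ell^{i-d}\le2/\ell\le1/(20J)$. So the informative vectors at level $j$ are linearly independent except with probability at most $1/(10J)$.

The next lemma says that the learner has difficulty telling $\Gamma_j$ from $V_j$.

**Lemma 12** *Let $H=\{x:h_t(x)=1\}$ and $Z_j=\Gamma_j(H)-V_j(H)$. Then $\mathbf EZ_j\le1/3$ for $1\le j\le J$.*

**Proof:** For $0\le r\le J$, define Experiment $r$ by setting $\alpha_i=0$ at all times for every $i>r$, and leaving the other parameters alone. Experiment $J$ is the real one. The sample in Experiment $r$ depends on $\theta$ only through $\theta_1,\ldots,\theta_r$.

We first claim that the laws of $(\theta_1,\ldots,\theta_{r-1},\text{sample})$ in Experiments $r$ and $r-1$ are within $1/(10J)$ in total variation. By (9), Experiment $r-1$ is obtained from Experiment $r$ by drawing the informative examples at level $r$ from $V_r$ in place of $\Gamma_r$. Generate $\theta_1,\ldots,\theta_{r-1}$ and the whole sample, except for the last $k_r-k_{r-1}$ symbols of the strings in those examples. This much has the same law in both experiments, and is independent of $\theta_r$. In Experiment $r-1$ the missing symbols are independent and uniform. In Experiment $r$ they are the values of $\theta_r$ on the informative vectors, and these too are independent and uniform when the vectors are linearly independent. This proves the claim.

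Now work in Experiment $j$. Condition on $\theta_1,\ldots,\theta_{j-1}$, on the sample, and on which examples are informative. Then $\theta_j$ is uniform among the linear maps with prescribed values on the span of the informative vectors at level $j$. For $v$ outside this span, $\theta_j(v)$ is uniform, so the points with vector $v$ contribute zero to the conditional expectation of $Z_j$. The other points contribute at most the fraction of $\mathbb F_\ell^d$ occupied by the span, which is at most $1/\ell$ if $I_j<d$. By (10), in Experiment $j$ we have $\mathbf EZ_j\le0.08+1/40=0.105$.

Finally, $Z_j\in[-1,1]$ is a function of $\theta_1,\ldots,\theta_j$ and the sample. Applying the claim for $r=j+1,\ldots,J$, its expectation in the real experiment is at most $0.105+2J/(10J)<1/3$. □

**Theorem 13** *There is an absolute constant $c_0>0$ such that, for all $d\ge1$, $B\ge2$ and $\gamma\le c_0/d$,*

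$$R_{F_d}(\gamma,B,1)\ge\frac1{20}\sqrt{d\gamma}\ \Lambda^{d/(2d+2)}.$$

*If $d\ge\ln\Lambda$, the right side is at least $\sqrt{d\gamma\Lambda}/40$.*

**Proof:** By Lemma 11, $f_\theta$ is a Bayes rule. So the excess error of $h_t$ is a sum of nonnegative costs, one for each point where $h_t\ne f_\theta$.

At trial $t$ we have $\alpha_j=w$ and $\beta_j=wL_{j-1}$. On the support of $V_j$, label $0$ therefore has mass $3wV_j$ and label $1$ has mass $w\Gamma_j$. On the support of $\Gamma_j$, we have $V_j\le\Gamma_j/40$. Hence predicting $0$ at a point in the support of $\Gamma_j$ costs at least $0.9w\Gamma_j$, while predicting $1$ elsewhere in the support of $V_j$ costs $3wV_j$. The cost of level $j$ is thus at least

$$0.9w\Big(1-\Gamma_j(H)+V_j(H)-\frac1{40}\Big).$$

By Lemma 12, this has expectation at least $w/2$. Summing over the levels, and using $J\ge\Lambda/2$,

$$\mathbf E\,\mathcal E_{P_t}(h_t)\ge\frac{Jw}2=\frac s{2\sqrt{50}}\,J^{d/(2d+2)}\ge\frac s{20}\,\Lambda^{d/(2d+2)}.$$

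If $d\ge\ln\Lambda$, then $\Lambda^{-1/(2d+2)}\ge e^{-1/2}>1/2$, which gives the last assertion. □

## 5 Conclusion

Sorting probability mass by age determines the tolerable drift, up to constant factors, both for solid learning and for agnostic learning with any Bernstein exponent $a<1$. At $a=0$ it recovers Long's theorem, whose order cannot be improved. At $a=1$, for $B\ge2$, small $d\gamma$ and $d\ge\max\{2,\ln\Lambda\}$, Theorems 4, 9 and 13 show that the hardest classes of VC-dimension $d$ have

$$R_F(\gamma,B,1)=\Theta\left(\min\big\{(d\gamma)^{1/3},\ B^{1/3}\sqrt{d\gamma}\big\}+\sqrt{d\gamma\ln\ln\frac1{d\gamma}}\right).$$

Two questions remain. For $a=1$ and fixed $d$, we have located the exponent of the iterated logarithm only between $d/(2d+2)$ and $1/2$. Also, the weights in Theorem 4 depend on $d$, $\gamma$, $B$ and $a$, whereas Theorem 5 requires no tuning. We have not determined the price of not knowing these parameters.
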